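# Loss of Metrically Regular Solutions in Stochastic Quasi-Variational Inequality Problems and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Xu and Zhang showed that when the natural map of a stochastic quasi-variational inequality problem (SQVIP) is metrically regular, every solution of a slightly perturbed problem lies near a true solution. We ask whether every true solution also lies near a perturbed one. For continuous natural maps in $\mathbb R^m$, the answer is yes when $m\le2$ and no when $m\ge3$. Our main example, in every dimension $m\ge21$, shows that the failure can occur for almost every small perturbation of the mean. Its operator is a random cost vector, and its moving set is given by one deterministic, Lipschitz, nonsmooth convex constraint satisfying the Slater condition. There are exactly two solutions, and the natural map is metrically regular at both. Yet one of them disappears under every small change of the mean outside a closed cone of Hausdorff dimension at most five. If the cost has a density, sample average approximation almost surely misses this solution for all large samples, and the optimal values of a program constrained by the SQVIP converge to a wrong limit.

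**Key words.** Stochastic quasi-variational inequality, natural map, metric regularity, lower semicontinuity, sample average approximation

**AMS Subject Classifications.** 90C15, 90C31, 90C33, 49J53.

## 1 Introduction

Let $\mathcal Y\subset\mathbb R^m$ be compact and convex, let $\mathcal K$ be a closed convex cone, and let $\xi$ be a random vector with distribution $P$. For a parameter $x$, the SQVIP of Zhang, Xu and Zhang [14] asks for $y\in\mathcal Y$ with

$$0\in\mathbb E_P[F(x,y,\xi)]+\mathcal N_{\Gamma_P(x,y)}(y),\qquad \Gamma_P(x,y):=\{z\in\mathcal Y:\mathbb E_P[G(x,y,z,\xi)]\in\mathcal K\},\tag{1.1}$$

where the sets $\Gamma_P(x,y)$ are convex. The solution set $S_P(x)$ is the zero set of the *natural map*

$$\mathbf F_P^{\rm nat}(x,y):=\Pi_{\Gamma_P(x,y)}\big(y-\mathbb E_P[F(x,y,\xi)]\big)-y .$$

Let $\mathscr D_H(Q,P)$ be the largest change in the expectations of $F$ and $G$ when $P$ is replaced by $Q$. Under a Slater condition and Lipschitz conditions in $x$ and $z$, Proposition 4.1 of [14] gives $\rho>0$ and $\beta\in(0,1)$ such that, for $(x,Q)$ near $(x_0,P)$,

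$$\Delta:=\sup_{y\in\mathcal Y}\|\mathbf F^{\rm nat}_Q(x,y)-\mathbf F^{\rm nat}_P(x_0,y)\|\le\rho\,(\mathscr D_H(Q,P)+\|x-x_0\|)^\beta .\tag{1.2}$$

If $\mathbf F_P^{\rm nat}(x_0,\cdot)$ is metrically regular at every solution, Theorem 4.1(ii) of [14] deduces

$$\mathbb D(S_Q(x),S_P(x_0))\le c\,(\mathscr D_H(Q,P)+\|x-x_0\|)^\beta .\tag{1.3}$$

Estimate (1.3) excludes spurious solutions, but it does not say that true solutions are retained. Retention matters when one optimizes over the solution set. For that purpose, Theorem 5.2 of [14] assumes more, namely that the natural map is a locally Lipschitz homeomorphism. We study whether metric regularity alone is enough.

There are good reasons to expect that it is. Metric regularity is the standard condition for solvability under perturbation [3]. It is used in this way for stochastic generalized equations by Liu, Römisch and Xu [6], and related coderivative conditions give Lipschitzian stability of quasi-variational inequalities in Mordukhovich and Outrata [8]. For smooth variational inequalities over polyhedra, Dontchev and Rockafellar [2] proved that it even implies strong regularity; see Ouyang and Milzarek [9] for a recent criterion of this kind. Fusek [4] showed that metrically regular maps of $\mathbb R^m$ have isolated zeros if they are Lipschitz and directionally differentiable. Bates, Johnson, Lindenstrauss, Preiss and Schechtman [1] proved the corresponding discreteness for continuous co-Lipschitz maps of the plane.

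Our results show that the expectation is wrong, even for an isolated solution and additive noise.

- For every $m\ge21$ we construct an SQVIP with $F(x,y,\xi)=\xi$ and one deterministic Lipschitz constraint. It has two solutions and its natural map is metrically regular at both. One solution is lost whenever the mean of $\xi$ moves slightly and leaves a closed cone of dimension at most five, however large $m$ is (Theorem 4.1). With this $F$ and a fixed feasible set, no such loss is possible (Proposition 3.1).

- We find the exact dimensions in which (1.3) can be improved to the Hausdorff distance for continuous natural maps. It can when $m\le2$ (Theorem 3.1). For every $m\ge3$, even qualitative lower semicontinuity can fail under the assumptions of [14] (Theorem 4.2).

- In the first example, with noise that has a density, sample average approximation is almost surely inconsistent, both for the solution set and for an optimal value. Hence the homeomorphism assumption in [14, Theorem 5.2] cannot be weakened to metric regularity, even when the solution set is finite (Section 5).

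The main example rests on a feature of moving constraints. With Lipschitz data, the natural map and the first order condition can be prescribed separately, as two $\frac12$-Hölder maps that are close in relative error (Proposition 4.1). We make the first map linearly open and give the second a low-dimensional range.

To do so we need regular maps close to maps of three variables. Their topological predecessors are the open mappings of Wilson [13] and Walsh [12]. We need linear openness and a Hölder bound as well, so we include a full construction. Its use of ever faster oscillations is borrowed from convex integration. The numbers 21 and 5 are not claimed to be optimal.

Section 2 collects the facts on regular maps, Section 3 gives the positive results, and Section 4 builds the examples. Section 5 treats the two applications. The longest technical proof is in the appendix.

## 2 Preliminaries

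### 2.1 Notation

We write $I=[-1,1]$, $a_+=\max\{a,0\}$, $e_i$ for the coordinate vectors, and $\mathbb S^k$ for the unit sphere of $\mathbb R^{k+1}$. Outside the appendix, $\|\cdot\|$ is the Euclidean norm. The deviation of $A$ from $B$ is $\mathbb D(A,B)=\sup_{a\in A}d(a,B)$, and $\mathbb H(A,B)=\max\{\mathbb D(A,B),\mathbb D(B,A)\}$.

The *standing assumptions* are Assumptions 3.1 and 3.2 of [14]. The first is the Slater condition
$$0\in\operatorname{int}\{\mathbb E_P[G(x_0,y,\mathcal Y,\xi)]-\mathcal K\}\quad\text{for all }y\in\mathcal Y .$$
The second asks that the continuous maps $F,G$ be locally Lipschitz in $x$ and that $G$ be Lipschitz in $z$. It also asks that the maps and their moduli have bounded expectations over the measures considered. Our examples do not depend on $x$, and we omit it there.

### 2.2 Regular maps

A map $f$ is *metrically regular* at a zero $y^*$ if $d(y,f^{-1}(v))\le\kappa\|v-f(y)\|$ for some $\kappa$ and all $(y,v)$ near $(y^*,0)$. We also use a global version.

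**Definition 2.1** A map $T:X\to Y$ of metric spaces is *regular* if there is $c$ such that, for all $x\in X$ and $y\in Y$, some $x'\in X$ satisfies $T(x')=y$ and $d(x,x')\le c\,d(T(x),y)$.

Compositions of regular maps are regular. If $T$ is continuous and regular and $X$ is compact, then every segment in $Y$ starting at $T(x)$ lifts to a Lipschitz path starting at $x$. To see this, lift the successive points of a fine partition and apply the Arzelà–Ascoli argument; compare [1, Lemma 4.4]. Short segments lift in the same way near a metrically regular zero.

The next lemma is a standard error bound; see [5].

**Lemma 2.1** *Let $V$ be continuous on a compact metric space, and let $\nu\in\mathbb R$. Suppose that whenever $V(x)>\nu$, there are points $x'\ne x$ arbitrarily near $x$ with $V(x')\le V(x)-d(x,x')$. Then for every $x$ there is $x'$ with $V(x')\le\nu$ and $d(x,x')\le(V(x)-\nu)_+$.*

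**Proof.** Assume $V(x)>\nu$. Minimize $V$ over the points $x'$ with $d(x,x')\le V(x)-\max\{V(x'),\nu\}$. If the minimum exceeded $\nu$, a short descent step would stay in this set and lower $V$. □

Finally, let $\varrho(x,\omega)$ be a Lipschitz function of a parameter $x$ and a unit vector $\omega$, bounded above and away from zero. Then the *radial map*
$$(x,s)\mapsto\big(x,\varrho(x,s/\|s\|)\,s\big),\qquad\|s\|\le1,\tag{2.1}$$
is bi-Lipschitz onto its image, in any norm. This follows from $\|s\|\,\big\|s/\|s\|-s'/\|s'\|\big\|\le2\|s-s'\|$, since the inverse has the same form with $1/\varrho$.

### 2.3 Regular maps of cubes and spheres

**Proposition 2.1** *Let $\delta>0$.*

*(i) For $k\ge3$ there is a continuous regular map $(g,t):I^k\to I^k\times I$ with $\|g(x)-x\|\le\delta$ for all $x$.*

*(ii) For $k\ge19$ there are a $\frac12$-Hölder regular map $T:I^k\to I^{k+2}$ and a Lipschitz map $T_0:I^k\to I^{k+2}$, depending only on $x_1,x_2,x_3$, with $\sup\|T-T_0\|\le\delta$.*

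The proof is in the appendix. The next lemma lets us pass to spheres.

**Lemma 2.2** *For $k\ge2$ there is a Lipschitz regular map $\Lambda:I^{k+2}\to\mathbb S^k$.*

**Proof.** Identify $\mathbb S^k$ stereographically with $(\mathbb C\times\mathbb R^{k-2})\cup\{\infty\}$, and let $A=\{a\in\mathbb C:|a|\le2\}$. For $a\in A$ and $y=(\zeta,w)$, define a norm $N_a$ and a function $\gamma$ by
$$N_a(y)=|\zeta|+\tfrac16|\operatorname{Im}(\zeta\bar a)|+\|w\|,\qquad \gamma(a,y)=N_a(y-(a,0))=|\zeta-a|+\tfrac16|\operatorname{Im}(\zeta\bar a)|+\|w\| .$$
Put $\gamma(a,\infty)=\infty$ and $Z=\{(a,y)\in A\times\mathbb S^k:\gamma(a,y)\ge1\}$.

The map $(a,s)\mapsto\big(a,\ (a,0)+s/(\|s\|_\infty N_a(s))\big)$, with $s=0$ sent to $\infty$, is a bijection of $A\times I^k$ onto $Z$. It is a radial map, followed by the inversion $y\mapsto y/\|y\|^2$ and then by a translation. The inversion is an isometry of $\mathbb S^k$, and the translations form a smooth family of diffeomorphisms of $\mathbb S^k$. Hence $Z$ is bi-Lipschitz equivalent to $I^{k+2}$. It remains to show that the projection $Z\to\mathbb S^k$ is regular.

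Suppose $\gamma(a,y)<1$. Then $|\zeta-a|<1$ and $|\zeta|<3$. If $|a|<2$, moving $a$ straight away from $\zeta$ increases $\gamma$ at rate at least $\frac12$. If $|a|=2$, then $\operatorname{Re}(\zeta\bar a)>2$. Rotate $a$ so that $|\arg(\zeta\bar a)|$ increases. This does not decrease $|\zeta-a|$, and it increases the middle term of $\gamma$ at a rate above $\frac16$ per unit length.

By Lemma 2.1, for any $(a,y')$ there is $a'$ with $(a',y')\in Z$ and $|a'-a|\le6(1-\gamma(a,y'))_+$. The function $(1-\gamma)_+$ is Lipschitz on $A\times\mathbb S^k$ and vanishes on $Z$. Regularity follows. □

**Corollary 2.1** *For $k\ge19$ there are maps $\Omega,\Omega_0:\mathbb S^k\to\mathbb S^k$ with $\sup\|\Omega-\Omega_0\|\le\frac1{21}$ such that*

*(i) $\Omega$ is $\frac12$-Hölder and regular;*

*(ii) $\Omega_0$ is Lipschitz, is Lipschitz homotopic to a constant, and its range is a Lipschitz image of $I^3$.*

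**Proof.** Let $\pi:\mathbb S^k\to I^k$ be the folding onto the closed upper hemisphere, followed by a bi-Lipschitz map onto $I^k$. It is Lipschitz and regular. Take $\Omega=\Lambda\circ T\circ\pi$ and $\Omega_0=\Lambda\circ T_0\circ\pi$ with $\delta$ small. The homotopy is $\Lambda\circ(\sigma T_0)\circ\pi$, $0\le\sigma\le1$. □

## 3 Persistence of solutions under perturbation

We first record why additive noise is harmless when the feasible set is fixed.

**Proposition 3.1** *Let $C$ be closed and convex, let $F_0$ be $C^1$, and let $J(y)=y-F_0(y)$. Suppose that $y\mapsto\Pi_C(J(y))-y$ is metrically regular at a zero $y^*$ and that $\nabla J(y^*)$ is nonsingular. Then for every small $\theta$, the problem $0\in F_0(y)+\theta+\mathcal N_C(y)$ has a solution within $O(\|\theta\|)$ of $y^*$.*

**Proof.** Near $y^*$, the map $k_\theta(w)=J^{-1}(J(w)+\theta)-w$ is $O(\|\theta\|)$, and its Lipschitz constant tends to zero with $\theta$. The Lyusternik–Graves theorem [3] gives $w=y^*+O(\|\theta\|)$ with $\Pi_C(J(w))-w=k_\theta(w)$. Then $y=w+k_\theta(w)$ satisfies $\Pi_C(J(y)-\theta)=\Pi_C(J(w))=y$. □

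For a moving set we use degree theory.

**Theorem 3.1** *Suppose that $f=\mathbf F_P^{\rm nat}(x_0,\cdot)$ is continuous on a neighborhood of $\mathcal Y$ and metrically regular at each of its zeros. Assume either (a) $m\le2$, or (b) $f$ has discrete fibres in a neighborhood of each zero. Then there is $c$ such that*
$$\mathbb H(S_Q(x),S_P(x_0))\le c\,\Delta$$
*whenever $\mathbf F^{\rm nat}_Q(x,\cdot)$ is continuous on $\mathcal Y$ and the quantity $\Delta$ in (1.2) is small. Thus (1.2) yields (1.3) with $\mathbb H$ in place of $\mathbb D$.*

**Proof.** Every $y\in S_Q(x)$ satisfies $\|f(y)\|\le\Delta$. Compactness and metric regularity give $\mathbb D(S_Q(x),S_P(x_0))\le c\Delta$ for small $\Delta$.

For the other deviation, fix a zero $y^*$. The map $f$ is open near $y^*$. If $m=1$, it is therefore strictly monotone there.

If $m=2$, then (b) holds. This is a local form of [1, Proposition 4.3], and we give a short proof. Suppose that a fibre $f^{-1}(v)$ has infinitely many points in a small neighborhood of $y^*$. Choose three disjoint open sectors $U_i$ with vertex $v$, and points $v_i\in U_i$ near $v$. From each of these points of the fibre, lift the three segments $[v,v_i]$ inside a fixed compact ball $B$.

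Apart from its initial point, the $i$th lift lies in one component of the open set $f^{-1}(U_i)$. That component meets the compact set $B\cap f^{-1}(v_i)$, and only finitely many components do so. Hence three points of the fibre are all accessible from the same three disjoint domains. Joining them by a tripod in each domain embeds $K_{3,3}$ in the plane, which is impossible.

By the Chernavskii–Väisälä theorem, a continuous, open and discrete map from a domain of $\mathbb R^m$ into $\mathbb R^m$, $m\ge2$, has nonzero local degree at every point; see [11] and [10, Chapter I]. So in all cases $y^*$ is an isolated zero of nonzero degree. In particular there are finitely many zeros, and $\|y-y^*\|\le\kappa\|f(y)\|$ near $y^*$.

Let $T(y)=y+f(y)$ and $T'(y)=y+\mathbf F^{\rm nat}_Q(x,y)$. Both take values in $\mathcal Y$. The map
$$\widetilde T(y)=\Pi_{\mathcal Y}\big(T(y)+T'(\Pi_{\mathcal Y}y)-T(\Pi_{\mathcal Y}y)\big)$$
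equals $T'$ on $\mathcal Y$ and is within $\Delta$ of $T$. We may assume $\Delta>0$. On the sphere $\|y-y^*\|=2\kappa\Delta$ we have $\|f\|\ge2\Delta$. By homotopy invariance of the degree, $\widetilde T$ has a fixed point inside this sphere. That point lies in $\mathcal Y$, hence in $S_Q(x)$. □

By Fusek's theorem [4], condition (b) holds when $f$ is locally Lipschitz and directionally differentiable. A counterexample therefore has to be irregular.

## 4 Instability of SQVIP

We begin by prescribing the natural map and the first order condition separately. Write $y=(u,s)$, $z=(z',z_m)$ and $\theta=(\theta',\theta_m)$ in $\mathbb R^{m-1}\times\mathbb R$. The envelopes in the proof adapt McShane's extension formula [7].

**Proposition 4.1** *Let $B\subset\mathbb R^{m-1}$ be a closed ball, and let $f,f_0:B\to\mathbb R^{m-1}$ be $\frac12$-Hölder maps with*
$$\|f_0(u)-f(u)\|\le\tfrac1{20}\|f(u)\|,\qquad u+f(u)\in\operatorname{int}B\qquad(u\in B).$$
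*Put $\mathcal Y=B\times I$, $\mathcal K=(-\infty,0]$ and $F(y,\xi)=\xi$. There are $R>0$ and a Lipschitz function $G(y,z)$, convex in $z$ and satisfying the Slater condition, with the following properties.*

*(i) If $\mathbb E_P[\xi]=Re_m$, then the first $m-1$ components of $\mathbf F_P^{\rm nat}(u,s)$ are $f(u)$ on $\mathcal Y$, and $S_P=f^{-1}(0)\times\{0\}$. The natural map is metrically regular at $(u^*,0)$ whenever $f$ is metrically regular at the zero $u^*$.*

*(ii) If $\theta=\mathbb E_Q[\xi]$ is close enough to $Re_m$, then*
$$S_Q=\{(u,0):u\in B,\ f_0(u)=R\theta'/(4\theta_m)\}.$$

**Proof.** Choose $L$ so that $\|f(u)-f(w)\|^2$ and $\|f_0(u)-f_0(w)\|^2$ are at most $L\|u-w\|/100$. For $u\in B$ and $v\in\mathbb R^{m-1}$, define
$$\begin{aligned}
\Psi_0(u,v)&=\max_{w\in B}\{4\|v\|^2-8\langle f_0(w),v\rangle-L\|u-w\|\},\\
A(u,v)&=\max_{w\in B}\{\|v-f(w)\|^2-L\|u-w\|\},\\
\Psi_1(u,v)&=2A(u,v)-3A(u,0),\qquad\Psi=\max\{\Psi_0,\Psi_1\}.
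\end{aligned}$$
These functions are Lipschitz in $u$, uniformly in $v$. Take $w=u$ for the lower bounds below. For the upper bounds, use $8ab-100b^2\le0.16a^2$ and $(a+b)^2-100b^2\le\frac{100}{99}a^2$. We get
$$4\|v\|^2\le\Psi_0(u,v)+8\langle f_0(u),v\rangle\le4.16\|v\|^2,\qquad\|v-f(u)\|^2\le A(u,v)\le\tfrac{100}{99}\|v-f(u)\|^2 .$$

At $v=f(u)$ these bounds give $\Psi_0\le-3.44\|f(u)\|^2$ and $\Psi_1=-3A(u,0)\ge-3.04\|f(u)\|^2$. Therefore
$$\Psi(u,f(u))=-3A(u,0),\qquad\Psi(u,v)\ge\Psi(u,f(u))+2\|v-f(u)\|^2.\tag{4.1}$$
At $v=0$ we have $\Psi_0=0$ and $\Psi_1\le-\|f(u)\|^2$. So $\Psi=\Psi_0$ near $v=0$ if $f(u)\ne0$. If $f(u)=0$, then $f_0(u)=0$ and $\Psi_1\le3\|v\|^2\le\Psi_0$. In either case,
$$\Psi(u,v)=-8\langle f_0(u),v\rangle+O(\|v\|^2)\quad\text{as }v\to0.\tag{4.2}$$

For $y\in\mathcal Y$ set
$$H(y,v)=\sqrt{(R-s)^2+\Psi(u,v)-\|v\|^2},\qquad G(y,z)=H(y,z'-u)-(z_m-s+R),$$
and for other $y$ set $G(y,z)=G(\Pi_{\mathcal Y}y,z)$. The function $\Psi(u,v)-\|v\|^2$ is a maximum of quadratics $\alpha\|v-p\|^2+q$, with $\alpha\in\{1,3\}$ and with $p,q$ in a bounded set. Take $R>1$ so large that $(R-s)^2+q\ge1$ for all of them. Then $H(y,\cdot)$ is a maximum of Euclidean norms of affine maps, so it is convex and $2$-Lipschitz. Since $H\ge1$, it is also Lipschitz in $y$, uniformly in $v$. Thus $G$ is Lipschitz and convex in $z$. The Slater condition holds because $G(y,(u,1))=-1$.

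*Part (i).* Let $G(y,z)\le0$ and $v=z'-u$. Then
$$\|z-(y-Re_m)\|^2\ge\|v\|^2+H(y,v)^2=(R-s)^2+\Psi(u,v),$$
with equality when $G(y,z)=0$. By (4.1), the nearest such $z$ has $v=f(u)$ and $z_m=H(y,f(u))-(R-s)$. This last number is $O(1/R)$ uniformly on $\mathcal Y$, so $z\in\mathcal Y$ for large $R$. Hence
$$\mathbf F_P^{\rm nat}(u,s)=\Big(f(u),\ \sqrt{(R-s)^2-3A(u,0)-\|f(u)\|^2}-R\Big).$$
The equation $\mathbf F_P^{\rm nat}(u,s)=(v,\sigma)$ is therefore equivalent, for $\sigma>-R$, to
$$f(u)=v,\qquad s=R-\sqrt{(R+\sigma)^2+3A(u,0)+\|v\|^2}.\tag{4.3}$$
This identifies $S_P$, which lies in the interior of $\mathcal Y$. In (4.3), $s$ is a locally Lipschitz function of $(u,v,\sigma)$. So metric regularity passes from $f$ to the natural map.

*Part (ii).* A point $y$ belongs to $S_Q$ exactly when it minimizes $\langle\theta,\cdot\rangle$ over $\Gamma_Q(y)$. Since $G(y,y)=-s$, feasibility requires $s\ge0$. If $s>0$, one can lower $z_m$ and improve the cost, as $\theta_m>0$. Thus $s=0$.

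By (4.2), $H(y,\cdot)$ then has gradient $-4f_0(u)/R$ at $0$. By convexity, $y$ is optimal if and only if
$$\langle\theta'-4\theta_mf_0(u)/R,\ v\rangle\ge0\quad\text{for all }v\in B-u .\tag{4.4}$$
For $u\in\operatorname{int}B$ this is the stated equation. On the boundary of $B$, $\|f\|$ is bounded away from zero and $\langle f_0,f\rangle\ge0.95\|f\|^2$. So for small $\theta'$ the choice $v=f(u)$ violates (4.4) there, and the stated equation fails there too. □

**Example 4.1** Let $B$ be the unit ball, $f(u)=-u$ and $f_0(u)=-\chi(\|u\|)u/\|u\|$. Here $\chi$ is Lipschitz, $|\chi(r)-r|\le r/20$, and $\chi$ is constant on each of a sequence of intervals tending to $0$. By (4.3), the natural map is a locally Lipschitz homeomorphism at the unique solution. Yet $S_Q$ contains a segment for means arbitrarily near $Re_m$. So even the hypothesis of [14, Theorem 4.1(iii)] does not make the perturbed solution locally unique.

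We now come to the main result.

**Theorem 4.1** *Let $m\ge21$, $F(y,\xi)=\xi$ and $\mathcal K=(-\infty,0]$. There are a compact convex set $\mathcal Y\subset\mathbb R^m$, a Lipschitz function $G(y,z)$ that is convex in $z$ and satisfies the Slater condition, a vector $\mu$, a closed cone $\mathcal C\subset\mathbb R^m$ of Hausdorff dimension at most $5$, and constants $c,\delta>0$ such that the following hold.*

*(i) If $\mathbb E_P[\xi]=\mu$, then $S_P=\{0,3e_1\}$, and $\mathbf F_P^{\rm nat}$ is metrically regular at both points.*

*(ii) If $\|\mathbb E_Q[\xi]-\mu\|<\delta$ and $\mathbb E_Q[\xi]\notin\mathcal C$, then $S_Q$ consists of one point $y_Q$, and*
$$\|y_Q-3e_1\|\le c\,\|\mathbb E_Q[\xi]-\mu\| .$$

Here $\mathscr D_H(Q,P)=\|\mathbb E_Q[\xi]-\mu\|$, and the standing assumptions hold for the measures with mean within $\delta$ of $\mu$.

**Proof.** Apply Corollary 2.1 with $k=m-2$. On $\mathbb R^{m-1}$ define
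$$f_0(u)=\|u\|\,\Omega_0(u/\|u\|)\quad(\|u\|\le\tfrac32),\qquad f_0(u)=3e_1-u\quad(\|u\|\ge2).$$
On the two boundary spheres, these maps are Lipschitz homotopic to constants in $\mathbb R^{m-1}\setminus\{0\}$. So $f_0$ extends over the annulus as a Lipschitz map with no zeros there.

Let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, equal to $1$ on $[0,1]$ and to $0$ on $[\frac32,\infty)$. Put
$$f(u)=f_0(u)+\chi(\|u\|)\,\|u\|\,(\Omega-\Omega_0)(u/\|u\|).$$
Then $f$ is $\frac12$-Hölder on bounded sets. Also $\|f-f_0\|\le\|f_0\|/21$, which gives $\|f-f_0\|\le\|f\|/20$. The zeros of $f$ are therefore $0$ and $3e_1$. Since $u+f(u)$ is bounded, Proposition 4.1 applies on a large ball $B$ centered at $0$. Put $\mu=Re_m$.

*Part (i).* Near $3e_1$, the map $f$ is affine and invertible. On the unit ball, $f(u)=\|u\|\Omega(\omega)$ with $\omega=u/\|u\|$. Given nonzero $u,v$ in this ball, regularity of $\Omega$ gives $\omega'$ with $\Omega(\omega')=v/\|v\|$ and $\|\omega'-\omega\|\le\kappa\big\|v/\|v\|-\Omega(\omega)\big\|$. The point $u'=\|v\|\omega'$ satisfies $f(u')=v$ and
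$$\|u'-u\|\le\big|\|v\|-\|u\|\big|+\|u\|\,\|\omega'-\omega\|\le(1+2\kappa)\|v-f(u)\| .$$
The cases $u=0$ and $v=0$ follow from $\|f(u)\|=\|u\|$ and the surjectivity of $\Omega$. Now apply Proposition 4.1(i).

*Part (ii).* Let $\mathcal C_0=\{r\Omega_0(\omega):r\ge0,\ \omega\in\mathbb S^k\}$ and $\mathcal C=\mathcal C_0\times\mathbb R$. This closed cone is a locally Lipschitz image of $I^3\times[0,\infty)\times\mathbb R$, so its dimension is at most $5$.

Let $\theta\notin\mathcal C$ be near $\mu$. Then $v=R\theta'/(4\theta_m)$ is small and lies outside $\mathcal C_0$. So $f_0(u)\ne v$ for $\|u\|\le\frac32$. The same holds on the annulus, where $\|f_0\|$ is bounded away from zero. The only solution of $f_0(u)=v$ is thus $u=3e_1-v$, and Proposition 4.1(ii) completes the proof. □

The standing assumptions require only continuity in $y$. In that generality, solutions can be lost in every dimension not covered by Theorem 3.1(a).

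**Theorem 4.2** *For every $m\ge3$ there is an SQVIP satisfying the standing assumptions whose natural map is continuous and is metrically regular at every solution, together with measures $Q_j$ such that $\mathscr D_H(Q_j,P)\to0$ and $\mathbb D(S_P,S_{Q_j})\ge\frac13$.*

**Proof.** Let $\mathcal Y=I^m$, $G\equiv-1$ and $\mathcal K=(-\infty,0]$, so the feasible set is $\mathcal Y$. Take $(g,t)$ from Proposition 2.1(i) with $\delta=\frac1{100}$, and put $f=\frac12te_1-g$. Then $y+f(y)$ is within $\delta$ of $\frac12t(y)e_1$. So whenever $\sup\|\tilde f-f\|\le\frac1{10}$, the problem with operator $-\tilde f$ has natural map $\tilde f$ on $\mathcal Y$.

For $j\ge30$, the set $O_j=\{y\in\mathcal Y:\|f(y)\|<1/j\}$ lies in the interior of $\mathcal Y$. For $\|v\|<1/j$ and $\sigma\in I$, the point $(\frac12\sigma e_1-v,\sigma)$ belongs to $I^m\times I$, and $f=v$ on its preimage under $(g,t)$. We use this in three ways.

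- With $\sigma=t(y)$, it shows that $f$ is metrically regular at its zeros.
- With $(v,\sigma)=(0,1)$, it gives a zero $y^*$ with $y^*_1>\frac13$.
- With $v=f(y)$, we can lift the segment along which $\sigma$ runs from $t(y)$ to $-1$. So every component of $O_j$ meets $\{y_1<0\}$.

By Sard's theorem there is a smooth map $h_j$, with $\|h_j-f\|<1/j$ on $\mathcal Y$, that has finitely many zeros in $\mathcal Y$. They all lie in $O_j$. Some homeomorphism $\psi_j$ of $\mathcal Y$, equal to the identity outside $O_j$, moves them into $\{y_1<0\}$. Then $f_j=h_j\circ\psi_j^{-1}$ is within $3/j$ of $f$ and has no zero with $y_1\ge0$.

Set $F(\cdot,0)=-f$ and $F(\cdot,1/j)=-f_j$, and extend $F$ continuously. Let $P$ and $Q_j$ be the Dirac measures at $0$ and $1/j$. Then $\mathscr D_H(Q_j,P)\le3/j$ and $d(y^*,S_{Q_j})\ge\frac13$. □

## 5 Applications

In this section $m\ge21$ and the SQVIP is that of Theorem 4.1. Let $P$ be any distribution on $\mathbb R^m$ with mean $\mu$ and a Lebesgue density. Let $P_N$ be the empirical measure of the first $N$ terms of an i.i.d. sequence drawn from $P$.

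### 5.1 Sample average approximation

**Theorem 5.1** *Almost surely, $S_{P_N}$ is a single point for all large $N$, and*
$$\mathbb D(S_{P_N},S_P)\to0,\qquad\mathbb D(S_P,S_{P_N})\to3 .$$

**Proof.** Each sample mean has a density and $\mathcal C$ is Lebesgue null. So almost surely no sample mean lies in $\mathcal C$. The sample means converge to $\mu$ almost surely, and Theorem 4.1 applies. □

### 5.2 Optimal values of programs with SQVIP constraints

Consider the program
$$\vartheta_Q:=\min\{y_1:y\in S_Q\}.\tag{5.1}$$
Its objective is linear, and under $P$ it has two feasible points. It satisfies the hypotheses of [14, Theorem 5.2] with metric regularity in place of the locally Lipschitz homeomorphism. The conclusion of that theorem would be $|\vartheta_Q-\vartheta_P|\le L\mathscr D_H(Q,P)^\beta$.

**Theorem 5.2** *For (5.1), $\vartheta_P=0$. Almost surely $\mathscr D_H(P_N,P)\to0$ and $\vartheta_{P_N}\to3$.*

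**Proof.** We have $S_P=\{0,3e_1\}$. By the preceding proof, almost surely the only point of $S_{P_N}$ tends to $3e_1$. □

## Appendix

We prove Proposition 2.1. We start from a regular set-valued map and repeatedly shrink its values, with a summable loss in the regularity constant.

In this appendix, $X=[0,\ell]^D$, with $\ell$ a positive integer, carries the $\ell_1$ norm $|\cdot|$, and $\|\cdot\|$ is the maximum norm. We let $b\ge2$ be an integer and $\eta=1/b$. Constants $C$ depend only on the dimensions. The letter $L$ denotes a quantity bounded by a power of $b$ whose exponent depends only on the dimensions. Neither depends on $\ell$.

**Lemma A.1** *Let $K\ge1$ and let $\Phi:X\times\mathbb R^n\to\mathbb R$ be $K$-Lipschitz. Suppose that $\Phi(x,0)\le-1$, that $\Phi(x,v)>0$ for $\|v\|\ge K$, and that*
$$\Phi(x,v)\le0\ \Longrightarrow\ \Phi(x,\theta v)\le\theta-1\qquad(0\le\theta\le1).$$
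*Then a radial map takes $X\times I^n$ onto $\{\Phi\le0\}$, with bi-Lipschitz constant bounded by a polynomial in $K$.*

**Proof.** For $\|\omega\|=1$, the set $\{\sigma\ge0:\Phi(x,\sigma\omega)\le0\}$ is an interval $[0,\varrho(x,\omega)]$ with $1/K\le\varrho\le K$. Put $h=|x-x'|+\|\omega-\omega'\|$. Then $\Phi(x',\theta\varrho(x,\omega)\omega')\le\theta-1+K^2h$. Hence $\varrho(x',\omega')\ge\varrho(x,\omega)-K^3h$, and (2.1) applies. □

The next lemma gives a map $\varphi$ along whose level sets one can follow any moving point, at almost the speed of that point.

**Lemma A.2** *Let $(D,d)$ be $(D,0)$, $(3,1)$ or $(d+3,d)$. There are a $C$-Lipschitz map $\varphi:X\to I^d$, a number $M\le Cb$, and a function $V=\min_{1\le j\le D}V_j$ on $X\times\mathbb R^D$ with the following properties.*

*(i) Each $V_j(x,z)$ is $C$-Lipschitz in $x$, and convex and $(1+\eta)$-Lipschitz in $z$. Also $V_j(x,z)\ge|x-z|$, and $V_j(x,z)\le M-1$ when $|x-z|\le D$.*

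*(ii) For $x,z\in X$, $t\in I^d$ and $\nu\ge M$, there is $x'\in X$ with $\varphi(x')=t$, $V(x',z)\le\nu$ and*
$$|x'-x|\le(V(x,z)-\nu)_++C\|t-\varphi(x)\| .$$

**Proof.** We first construct a $C$-Lipschitz map $\varphi$ and $K$-Lipschitz functions $\rho_j:X\to[0,K]$, with $1\le K\le C$, such that:

(a) $\varphi$ is regular with constant $K$;

(b) for all $x$ and $j$, either $\varphi$ and $\rho_j$ are constant on $(x+\mathbb Re_j)\cap X$, or there are $x'\ne x$ in $X$, arbitrarily near $x$, with $\varphi(x')=\varphi(x)$ and $\rho_j(x')\le\rho_j(x)-3|x'-x|$.

For $d=0$, take $\rho_j=0$. Otherwise let $\tau(u)=4\,d(u,\mathbb Z)-1$. From any $u\in[0,\ell]$, one can reach any value $t\in I$ of $\tau$ by moving a distance $|t-\tau(u)|/4$ within $[0,\ell]$.

*The case $(3,1)$.* Let $\varphi(x)$ be the median of $\tau(x_1),\tau(x_2),\tau(x_3)$. Adding $t-\varphi(x)$ to all three numbers and truncating to $I$ makes the median $t$. This gives (a).

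Put $\rho_1=|\tau(x_2)-\tau(x_3)|$, and define $\rho_2,\rho_3$ symmetrically. If $\rho_1(x)=0$, the first alternative of (b) holds. Otherwise one of $\tau(x_2),\tau(x_3)$ differs from the median. Moving it slightly toward the other gives the second alternative.

*The case $(d+3,d)$.* Write $x=(u_0,\dots,u_d,w)$ with $w\in[0,\ell]^2$. For $1\le i\le d$ let
$$A_i=\big((\tfrac i{d+1},\tfrac12)+\mathbb Z^2\big)\cap[0,\ell]^2,\qquad\alpha_i(w)=\tfrac\pi2\big(1-2(d+1)\,d(w,A_i)\big)_+ .$$
At most one $\alpha_i(w)$ is nonzero, and all vanish when $w_1$ or $w_2$ is an integer. Let $R(w)$ be the rotation of $\mathbb R^{d+1}$ through the nonzero angle $\alpha_i(w)$ in the $(0,i)$ coordinate plane, or the identity if there is no such angle.

Let $\Theta$ be the radial map of $I^{d+1}$ onto the Euclidean unit ball. It commutes with signed permutations. Define $\varphi(x)$ by deleting coordinate $0$ from
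$$\Theta^{-1}R(w)\,\Theta\big(\tau(u_0),\dots,\tau(u_d)\big).$$
The maps $\Theta^{-1}R(w)\Theta$ are uniformly bi-Lipschitz maps of the cube onto itself. So (a) holds, even with $w$ held fixed. Consequently any move of $w$ of length $h$ can be compensated by a move of $u$ of length at most $Ch$ that keeps $\varphi$ unchanged.

Let $\rho_j$ be a large constant times the following function:

- $d(w,A_i)$ for the coordinate $u_i$, $i\ge1$;
- $d(w_2,\mathbb Z)$ for the coordinates $u_0$ and $w_1$;
- $d(w_1,\mathbb Z)$ for the coordinate $w_2$.

Where $\rho_j>0$, a compensated move of $w$ gives the second alternative of (b). Where $\rho_j=0$, the first alternative holds. Indeed, on $A_i$ the rotation is a quarter turn, so $\varphi$ does not involve $u_i$. On the integer lines, $\varphi=(\tau(u_1),\dots,\tau(u_d))$.

*The function $V$.* In all cases put $M=4DK/\eta$ and
$$V_j(x,z)=\rho_j(x)+(1+\eta)|x-z|-\eta|x_j-z_j| .$$
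Then (i) holds. Suppose $V(x,z)>M$. Since $V\le K+2|x-z|$, some $i$ has $\eta|x_i-z_i|>K$. Hence $V(x,z)<(1+\eta)|x-z|$, and an index $j$ attaining the minimum has $x_j\ne z_j$.

In the first alternative of (b), move $x_j$ toward $z_j$. In the second, take the step provided there. Either way $\varphi$ is unchanged, and $V_j$ falls by at least the distance moved. To obtain (ii), use (a) to reach $\varphi^{-1}(t)$, and then apply Lemma 2.1 on that level set. □

**Lemma A.3** *Let $X=[0,\ell]^k$, and consider the two cases*

*(I) $k\ge3$, $j\ge1$, $(\kappa_1,\kappa_2)=(1,j+1)$;*

*(II) $k\ge19$, $j=5$, $(\kappa_1,\kappa_2)=(2,3)$.*

*There is an integer $p\ge1$, depending only on the dimensions, such that for every integer $B\ge b^p$ there are a cube $\Sigma$ and a continuous map $E=(E_1,E_2):X\times\Sigma\to X\times I^j$ with these properties.*

*(a) $|E_1(x,\sigma)-x|\le b^p/B$.*

*(b) For all $(x,\sigma)$ and all $(z,t)\in X\times I^j$, there is $(x',\sigma')\in E^{-1}(z,t)$ with*
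$$|x'-x|\le(1+C\eta)|z-E_1(x,\sigma)|+\eta\|t-E_2(x,\sigma)\| .$$

*(c) If $|x-x'|\le B^{-\kappa_2}$, then $E(x,\sigma)$ and $E(x',\sigma')$ are within $b^pB^{-\kappa_1}$ of each other for all $\sigma,\sigma'$.*

*In case (I), $E_2$ depends on $x$ only through $x_1,x_2,x_3$.*

**Proof.** Consider a block $X'=[0,\ell]^D$ of coordinates and an integer $\lambda\ge2$. Apply Lemma A.2 on $\lambda X'$. Let $o$ be the center of this cube, and let $q(x)$ be the point of $[1,\lambda\ell-1]^D$ nearest to $x$. The function
$$\Phi(x,v)=\max\{V(x,q(x)+v)-M,\ \|q(x)+v-o\|-\lambda\ell/2\}$$
is a minimum of convex functions of $v$, each at most $-1$ at $v=0$. So Lemma A.1 applies with $K\le L$. It parametrizes the sets $\{z\in\lambda X':V(x,z)\le M\}$ by $I^D$.

After rescaling we obtain $Z_\lambda:X'\times I^D\to X'$ and $\varphi_\lambda(x)=\varphi(\lambda x)$ with
$$|Z_\lambda(x,s)-x|\le L/\lambda,\qquad|Z_\lambda(x,s)-Z_\lambda(x',s')|\le L\big(|x-x'|+\|s-s'\|/\lambda\big).\tag{A.1}$$
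Use Lemma A.2(ii) with $\nu=M$, and then the Lipschitz bound for the inverse parametrization. This shows that any change $(\Delta z,\Delta t)$ of $(Z_\lambda,\varphi_\lambda)$ within $X'\times I^d$ is produced by a change of $(x,s)$ with
$$|\Delta x|\le(1+\eta)|\Delta z|+C\|\Delta t\|/\lambda,\qquad\|\Delta s\|\le L(\lambda|\Delta z|+\|\Delta t\|).\tag{A.2}$$
In both cases below, $E_1$ leaves unused coordinates unchanged, and $p$ is chosen last.

*Case (I).* Use $(D,d)=(3,1)$ on the first three coordinates. For $\sigma=(s^1,\dots,s^j)$, put
$$z^j=x,\qquad z^{i-1}=Z_{B^i}(z^i,s^i),\qquad t_i=\varphi_{B^i}(z^i),\qquad E=(z^0,t).$$
By (A.1), $|z^i-x|\le LB^{-i-1}$, which gives (a). If $|x-x'|\le B^{-j-1}$, then $z^i$ changes by at most $LB^{-i-1}$ and $t_i$ by at most $L/B$. This gives (c). Applying (A.2) for $i=1,\dots,j$ in turn gives $|\Delta x|\le(1+\eta)^j|\Delta z|+C\|\Delta t\|/B$, and hence (b).

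*Case (II).* Take disjoint blocks $x^1,x^2$ of $8$ and $11$ coordinates, with $(D,d)=(8,5)$ and $(11,8)$ respectively. For $\sigma\in I^{11}$, put
$$z^2=Z_{B^2}(x^2,\sigma),\qquad s=\varphi_{B^2}(x^2),\qquad z^1=Z_B(x^1,s),\qquad t=\varphi_B(x^1),\qquad E=(z,t).$$
Property (a) follows from (A.1). If $|x-x'|\le B^{-3}$, then $t$ changes by at most $CB^{-2}$ and $s$ by at most $C/B$. By (A.1), $z^1$ and $z^2$ change by at most $LB^{-2}$. This is (c).

For (b), apply (A.2) to the first block, and then to the second block with the required value of $s$. This gives $|\Delta x|\le(1+\eta)|\Delta z|+L(|\Delta z|+\|\Delta t\|)/B$. □

Let $Y=aI^n$. We call a compact set $W\subset[0,1]^k\times Y$ a *relation onto $Y$ of type $(c,r,\varepsilon)$* if $1/r$ is an integer, every section $W(x)$ is nonempty, and the following two conditions hold.

- For $y\in W(x)$ and $y'\in Y$, there is $x'$ with $y'\in W(x')$ and $|x'-x|\le c\|y'-y\|$.
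- If $|x-x'|\le r$, $y\in W(x)$ and $y'\in W(x')$, then $\|y-y'\|\le\varepsilon$.

Chaining the second condition gives $\|y-y'\|\le\varepsilon(1+|x-x'|/r)$ for all pairs. Define the *center* $\gamma$ of $W$ by
$$\gamma_i(x)=\min_{(z,u)\in W}\{u_i+(\varepsilon/r)|x-z|\}.\tag{A.3}$$
It is $(\varepsilon/r)$-Lipschitz, takes values in $Y$, and is within $\varepsilon$ of every point of $W(x)$.

**Lemma A.4** *Assume case (I) with $n=j$, or case (II) with $n=k+2$. After increasing $p$, the following holds for every integer $B\ge b^p$. For each relation $W$ onto $aI^n$ of type $(c,r,\varepsilon)$, there is a relation $W'$ onto $(a+12\varepsilon)I^n$ of type*
$$\big((1+C\eta)c+Cr/\varepsilon,\ \ rB^{-\kappa_2},\ \ \varepsilon b^pB^{-\kappa_1}\big)$$
*such that $\|y-y'\|\le16\varepsilon$ whenever $y\in W(x)$ and $y'\in W'(x)$.*

**Proof.** Rescale both spaces so that $r=\varepsilon=1$. The domain becomes a cube $X$ with integer side, and $c$ is multiplied by $\varepsilon/r$. Write $Y$ for the target and $Y'=Y+12I^n$.

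Let $d=0$ in case (I) and $d=k-3$ in case (II), so that $n=d+j$. Let $\lambda=C_0b$, where $C_0$ is a large integer depending only on the dimensions. Apply Lemma A.2 with $(k,d)$ on $\lambda X$. We may assume $\lambda\ge M$.

*Step 1: enlarge the sections to cubes.* Put
$$N(x,z)=\max\{1,V(\lambda x,\lambda z)/\lambda\},\qquad\Phi(x,y)=\min_{(z,u)\in W}\{\|y-u\|+2N(x,z)\},\qquad\widetilde W=\{\Phi\le14\}.$$
Then $\Phi$ is $C$-Lipschitz and $\widetilde W\subset X\times Y'$. We have $N(x,x)=1$, and $\|u-\gamma(x)\|\le1+N(x,z)$ for $(z,u)\in W$. It follows that
$$\|y-\gamma(x)\|\le\Phi(x,y)\le\|y-\gamma(x)\|+3,$$
and that a minimizing pair has $N(x,z)\le4$ and $\|u-\gamma(x)\|\le5$. For this pair, the convex function $\|\cdot-u\|+2N(x,z)$ is at most $13$ at $\gamma(x)$.

Hence Lemma A.1 applies to $\Phi(x,\gamma(x)+v)-14$ with $K\le C$. We obtain a bijection $(x,s)\mapsto(x,\Upsilon(x,s))$ of $X\times I^n$ onto $\widetilde W$, with inverse $(x,y)\mapsto(x,h(x,y))$. Both $\Upsilon$ and $h$ are $C$-Lipschitz, with $C$ independent of $C_0$.

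*Step 2: lift inside $\widetilde W$.* Let $(x,y)\in\widetilde W$, $y'\in Y'$, $t\in I^d$ and $\Delta=\|y'-y\|$. Put $c_1=(1+\eta)c+\frac12$. We claim that there is $x'$ with
$$(x',y')\in\widetilde W,\qquad\varphi(\lambda x')=t,\qquad|x'-x|\le c_1\Delta+C\|t-\varphi(\lambda x)\|/\lambda.\tag{A.4}$$

Let $(z,u)$ attain $\Phi(x,y)$, and let $u'$ be the coordinatewise truncation of $u+y'-y$ to $Y$. Then
$$\|u'-u\|\le\Delta,\qquad\|y'-u'\|\le\min\{12,\|y-u\|+\Delta\}.$$
Indeed, $\|y-u\|\le12$, and an untruncated coordinate has $y_i'-u_i'=y_i-u_i$. A coordinate truncated from above has $y_i-u_i<y_i'-u_i'\le\min\{12,y_i-u_i+\Delta\}$. Truncation from below is symmetric.

Choose $z'$ with $u'\in W(z')$ and $|z'-z|\le c\Delta$, and let $\nu=(14-\|y'-u'\|)/2$. Then
$$\nu\ge\max\{1,N(x,z)-\Delta/2\},\qquad V(\lambda x,\lambda z')/\lambda\le N(x,z)+(1+\eta)c\Delta .$$
Lemma A.2(ii), at level $\lambda\nu\ge M$, now gives $x'$ with $N(x',z')\le\nu$ that satisfies (A.4).

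*Step 3: remove $d$ parameters.* Define $U(x,s)=\Upsilon(x,(\varphi(\lambda x),s))$ for $s\in I^j$. This map is $L$-Lipschitz. Let $y=U(x,s)$, $y'\in Y'$ and $\Delta=\|y'-y\|$. Write $\bar h$ for the first $d$ components of $h$.

Use (A.4) with $t=\varphi(\lambda x)$ to obtain $x^1$. Given $x^i$, apply (A.4) at $(x^i,y')$, with target $y'$ and $t=\bar h(x^i,y')$, to obtain $x^{i+1}$. The errors $\epsilon_i=\|\bar h(x^i,y')-\varphi(\lambda x^i)\|$ satisfy
$$\epsilon_1\le C(c_1+1)\Delta,\qquad|x^{i+1}-x^i|\le C\epsilon_i/\lambda,\qquad\epsilon_{i+1}\le C|x^{i+1}-x^i| .$$
For large $C_0$, the points $x^i$ therefore converge to some $x'$ with $|x'-x^1|\le\eta(c_1+1)\Delta$. The limit satisfies $(x',y')\in\widetilde W$ and $\bar h(x',y')=\varphi(\lambda x')$.

Let $s'$ consist of the last $j$ components of $h(x',y')$. Then
$$U(x',s')=y',\qquad|x'-x|\le\big((1+\eta)^2c+2\big)\Delta,\qquad\|s'-s\|\le C(c+1)\Delta.\tag{A.5}$$

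*Step 4: shrink the sections.* Take $E$ from Lemma A.3, and put $W'(x)=\{U(E(x,\sigma)):\sigma\in\Sigma\}$. By (A.5) and property (b), the regularity constant of $W'$ is at most $(1+C\eta)c+C$. Property (c) and the Lipschitz bound on $U$ give the new oscillation bound, after increasing $p$.

Finally, let $y'=U(z,s)\in W'(x)$. Then $\|y'-\gamma(z)\|\le14$, and $|z-x|\le1$ by property (a). So $y'$ is within $16$ of every point of $W(x)$. Undoing the rescaling completes the proof. □

**Proof of Proposition 2.1.** Let $W_0$ be a relation onto $I^n$ of type $(c_0,r_0,\varepsilon_0)$, in either case of Lemma A.4. Apply that lemma repeatedly, with $b_i=(i+2)^2$ and $B_i=b_i^{3p}$. We obtain relations $W_i$ onto cubes $a_iI^n$, of types $(c_i,r_i,\varepsilon_i)$.

Both $\varepsilon_i$ and $r_i/\varepsilon_i$ at least halve at each step, and $\sum1/b_i<\infty$. Hence $c:=\sup c_i$ is finite, and $a_i$ increases to a limit $a\le1+24\varepsilon_0$. The sections converge uniformly to a map $T:[0,1]^k\to aI^n$ with
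$$\|T(x)-y\|\le32\varepsilon_i\quad(y\in W_i(x)),\qquad\|T(x)-T(x')\|\le65\varepsilon_i\quad(|x-x'|\le r_i).\tag{A.6}$$
In particular $T$ is continuous.

In case (II), $r_{i+1}=r_ib_i^{-9p}$ and $\varepsilon_{i+1}=\varepsilon_ib_i^{-5p}$, so $\varepsilon_i$ is a constant multiple of $r_i^{5/9}$. Thus $\varepsilon_i/r_{i+1}^{1/2}$ is a constant multiple of $r_i^{1/18}b_i^{9p/2}$, which is bounded because $r_i\le2^{-i}$. Applying (A.6) with $r_{i+1}<|x-x'|\le r_i$ shows that $T$ is $\frac12$-Hölder.

To prove regularity, fix $x$ and a point $y$ in the interior of $aI^n$. For large $i$ there is $x^i$ with $y\in W_i(x^i)$ and $|x^i-x|\le c(\|y-T(x)\|+32\varepsilon_i)$. By (A.6), any cluster point $x'$ satisfies $T(x')=y$ and $|x'-x|\le c\|y-T(x)\|$. Boundary points $y$ follow by compactness. Dividing $T$ by $a$ gives a regular map onto $I^n$ whose value at $x$ is within $56\varepsilon_0$ of every point of $W_0(x)$.

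It remains to choose $W_0$. We use Lemma A.3(I) with $\ell=1$, $b=2$ and $B$ large, which makes $\varepsilon_0$ as small as we wish. We identify $[0,1]^k$ affinely with $I^k$.

For (i), take $j=1$ and $W_0(x)=E(x,\Sigma)$, and iterate in case (I) with $n=k+1$. Property (a) of Lemma A.3 makes $g$ close to the identity.

For (ii), take $j=k+2$ and $W_0(x)=E_2(x,\Sigma)$, and iterate in case (II). Let $T_0$ be the center (A.3) of $W_0$. It is Lipschitz and within $57\varepsilon_0$ of the resulting map. Like $W_0$, it depends only on $x_1,x_2,x_3$. □
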